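# How Many Signals Explain Corrupted Magnitudes? The Exact List Size of Complex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust phase retrieval can be posed as a joint search for a signal and a sparse corruption vector. We ask how many different answers this search can have. Suppose that $m$ complex Gaussian measurements are taken of a signal in $\mathbb C^n$, and that a fraction $\alpha>0$ of them may be corrupted. We prove that, in the proportional limit and away from its jumps, the worst-case number of solutions is exactly $\lfloor 1/(1-\alpha-2n/m)\rfloor$. The upper bound holds for almost every measurement matrix. Whenever this number is prime, no measurement matrix does better. For real signals, by contrast, the number of solutions grows exponentially in the inverse of the corresponding margin.

## 1 Introduction

Consider the system

$$y_i=|\mathbf a_i^H\mathbf x^*|+\eta_i^*,\qquad 1\le i\le m, \tag{1.1}$$

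in which the vectors $\mathbf a_i$ are known, while the signal $\mathbf x^*$ and the sparse corruption $\boldsymbol\eta^*$ are not. The Robust Wirtinger Flow of Chen et al. (2017) estimates both unknowns through the program

$$\min_{\mathbf x,\boldsymbol\eta}\ \frac1{2m}\sum_{i=1}^m\big(y_i-|\mathbf a_i^H\mathbf x|-\eta_i\big)^2\quad\text{subject to}\quad\|\boldsymbol\eta\|_0\le s. \tag{1.2}$$

Their analysis treats real signals and a small budget $s$, and they note that the algorithm carries over to complex signals. In practice $s$ is set above the true number of corruptions, and their experiments take it as high as $0.8m$ with $m=10n$. At such a budget the minimizer of (1.2) need not be unique. So how many pairs $(\mathbf x,\boldsymbol\eta)$ can fit the same data exactly?

A count of parameters suggests an answer in the complex case. If $L$ signals each match $m-s$ measurements, they satisfy at least $L(m-s)-m$ equations in about $2nL$ real unknowns. This predicts that $L$ solutions first appear at $s\approx(1-1/L)m-2n$.

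The count proves neither direction. Linear relations among the signals can make the equations redundant, and for real signals this produces exponentially more solutions than predicted. Conversely, real polynomial equations can be unsolvable even when unknowns outnumber equations. We show that for complex signals the prediction is correct. Our contributions are the following.

- For almost every measurement matrix and every $L$, having $L$ solutions requires $s\ge(1-1/L)m-2(n+L-1)$.
- For Gaussian measurements and every fixed $L$, this threshold is attained up to $O(\sqrt{n\log n})$. This gives the exact list size.
- For prime $L$, every measurement matrix has $L$ solutions within $O(L+\log n)$ of the threshold. Generic measurements are therefore optimal.

**Notation.** The matrix $A\in\mathbb C^{m\times n}$ has rows $\mathbf a_i^H$. We call it Gaussian if its entries are independent standard complex normal variables. We write $\mathrm i=\sqrt{-1}$ and $t_+=\max(t,0)$, and $\operatorname{rk}S$ is the dimension of the complex span of $S$. Real and imaginary parts of matrices are taken entrywise. Constants $C_L$ depend only on $L$ and may change between lines.

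**Organization.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 reduces them to six lemmas, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

Work on corrupted phase retrieval has concentrated on regimes with a single solution (Zhang et al., 2016; Chen et al., 2017; Duchi and Ruan, 2017; Huang et al., 2023). Without corruption, about $2n$ generic measurements determine almost every complex signal (Balan et al., 2006), and $4n-4$ determine every signal (Conca et al., 2015). At least $4n-O(\log n)$ are needed for the latter (Heinosaari et al., 2013). These results settle the case $L=2$ of our question. Combined with Johnson's counting argument, they bound the number of solutions when $(1-s/m)^2>4n/m$. We know of no earlier sharp threshold for $L\ge3$.

For linear measurements, the corresponding threshold is the generalized Singleton bound $s\approx(1-1/L)(m-n)$ (Shangguan and Tamo, 2020). Generic codes attain it (Brakensiek et al., 2023). Real phase retrieval is list recovery of a linear code from the lists $\{\pm y_i\}$, and there the output list is exponentially large near capacity (Chen and Zhang, 2025; Li and Shagrithaya, 2025; Brakensiek et al., 2025). In the complex case each input list is a circle, so bounds for finite input lists do not apply. Mather's (1973) theorem on generic projections controls fibers for generic quadratic forms, but it does not cover forms of rank one.

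Karasev (2010) and Blagojević and Karasev (2016) force multiple points of continuous maps by characteristic classes modulo a prime. Their corollaries for projective spaces concern dimensions tied to powers of that prime. We reach all dimensions by an integrality argument, in the tradition of Atiyah and Hirzebruch (1959) and Atiyah and Tall (1969). Our handling of partial coincidences is in the spirit of Cohen and Lusk (1976).

We also borrow three standard tools: the principal partition of a matroid (see Fujishige, 2009), energy bounds for hitting probabilities (see Kahane, 1985), and Frieze's (1990) use of concentration to strengthen a second moment bound.

## 3 Problem Setup

Two signals are *equivalent* if they differ by a unimodular scalar. A *solution* for data $\mathbf y\in\mathbb R^m$ and budget $s$ is a nonzero $\mathbf x\in\mathbb C^n$ such that $|\mathbf a_i^H\mathbf x|=y_i$ for at least $m-s$ indices. Together with its residual, a solution is a global minimizer of (1.2) with value zero. It is also a fixed point of Robust Wirtinger Flow, since hard thresholding absorbs the whole residual.

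Let $N(A,s)$ be the supremum over $\mathbf y$ of the number of inequivalent solutions. As in the literature on injectivity, this is a worst case over all signals and all corruptions. Define

$$s_L(A)=\min\{s\ge0:N(A,s)\ge L\},\qquad s_L^*=\Big(1-\frac1L\Big)m-2n .$$

We say that a set of signals *shares* row $i$ if $|\mathbf a_i^H\mathbf x|$ is constant on that set.

## 4 Main Theory

**Theorem 4.1.** Let $n\ge2$ and $m\ge1$.

(a) For Lebesgue almost every $A$ and all $L\ge2$,
$$s_L(A)\ge s_L^*-2(L-1).$$

(b) For every $A$ and every prime $L$,
$$s_L(A)\le\big(s_L^*+2\log_2n+L+9\big)_+ .$$

(c) For Gaussian $A$ and every $L\ge2$, with probability at least $1-n^{-2}$,
$$s_L(A)\le (s_L^*)_++C_L\sqrt{n\log n}.$$

**Remark 4.2.** Take $m=10n$ with $n$ large. A second solution becomes possible at $s/m=0.3$, a third at $7/15$, a fourth at $0.55$ and a fifth at $0.6$. The number of solutions stays bounded for every fixed $s/m<0.8$. The Johnson argument stops at $s/m\approx0.37$.

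Inverting the thresholds gives the number of solutions.

**Corollary 4.3.** Let $m\to\infty$ with $n/m\to\rho>0$ and $s/m\to\alpha>0$. Put $\gamma=1-\alpha-2\rho$, and let $A$ be Gaussian. If $\gamma>0$ and $1/\gamma$ is not an integer, then with probability tending to one,

$$N(A,s)=\lfloor1/\gamma\rfloor .$$

If $\gamma\le0$, then $N(A,s)\to\infty$ in probability.

**Remark 4.4.** Let $0<\gamma<1/2$. By part (b), every sequence of matrices eventually has $N(A,s)$ at least as large as the largest prime below $1/\gamma$. So Gaussian matrices are exactly optimal when $\lfloor1/\gamma\rfloor$ is prime. By the prime number theorem, they are optimal within a factor $1+o(1)$ as $\gamma\to0$.

**Remark 4.5.** Real signals behave differently, as the disjoint-support construction of Chen and Zhang (2025) and Li and Shagrithaya (2025) shows. Take $t=m-s$ real rows of rank $n$, and split them into $r=\lfloor t/(t-n+1)\rfloor$ groups of size at least $t-n+1$. For each group $j$, choose $\mathbf x_j\ne0$ orthogonal to the at most $n-1$ rows in the other groups. The sums $\sum_j\pm\mathbf x_j$ give $2^{r-1}$ inequivalent solutions. At $\rho=0.1$, a real margin $1-\alpha-\rho=0.003$ allows at least $2^{33}$ solutions. A complex margin $\gamma=0.003$ allows exactly $333$.

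## 5 Proof Sketch of the Main Theorem

### 5.1 Bounding the List

For a finite set $S$ of signals, put

$$\psi(S)=(|S|-1)_+,\qquad \varphi(S)=\min\{\psi(S),\operatorname{rk}S\}.$$

Sharing a row imposes $\psi(S)$ equations on that row. We show that they cut out a set of codimension at least $\varphi(S)$. This is the step that fails for real signals.

**Lemma 5.1.** Almost every $A$ has the following property. Let $T$ be a finite set of pairwise inequivalent nonzero signals, of rank $r$. If $S_i\subseteq T$ shares row $i$ for each $i$, then
$$\sum_{i=1}^m\varphi(S_i)\le2r(n+|T|-r).$$

Applying this lemma to a weighted chain of subsets recovers the full count $\psi$.

**Lemma 5.2.** For every finite set $X$ of nonzero vectors there are subsets $T_j\subseteq X$ and weights $\mu_j\ge0$ such that
$$\sum_j\mu_j\operatorname{rk}T_j=|X|,\qquad\sum_j\mu_j\varphi(S\cap T_j)\ge\psi(S)\quad\text{for all }S\subseteq X.$$

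### 5.2 Ambiguity for Every Matrix

For parts (b) and (c), it suffices to find $L$ signals sharing about $2nL/(L-1)$ rows. For prime $L$, topology supplies them.

**Lemma 5.3.** Let $p$ be prime, $n\ge2$, and
$$h\le \frac{2np}{p-1}-2\log_2n-p-7 .$$
Every continuous map $f:\mathbb{CP}^{n-1}\to\mathbb R^h$ takes some value at $p$ distinct points.

### 5.3 Ambiguity for Gaussian Matrices

For general $L$ we first find a degenerate configuration and then perturb it. A *phased frame* is a matrix $DB$, where $D\in\mathbb C^{h\times h}$ is diagonal and unitary and $B\in\mathbb R^{h\times L}$ has orthonormal columns.

**Lemma 5.4.** Almost every $A\in\mathbb C^{h\times n}$ has the following property. If $AX$ is a phased frame with no zero row for some $X\in\mathbb C^{n\times L}$, then some $L$ linearly independent signals share all $h$ rows.

For a probability measure $\nu$ on complex $h\times L$ matrices with orthonormal columns, define the energy

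$$\mathcal E_d(\nu)=\iint\det\big(I-Y^HY'Y'^HY\big)^{-d}\,d\nu(Y)\,d\nu(Y').$$

**Lemma 5.5.** Suppose that $\nu$ is supported on a compact set $\mathcal K$ and that $1\le d<h$. A uniformly random subspace of $\mathbb C^h$ of codimension $d$ contains the columns of some $Y\in\mathcal K$ with probability at least $1/\mathcal E_d(\nu)$.

The main estimate is that phased frames have polynomial energy all the way to the predicted threshold.

**Lemma 5.6.** Let $L\ge4$, and let $h>n$ be sufficiently large in terms of $L$. Suppose that $(L-1)h\le2L(n-3L^3)$. If $\nu$ is the law of $DB$ with $D$ and $B$ independent and uniform, then
$$\mathcal E_{h-n}(\nu)\le C_Lh^{3L^2}.$$

Together, these lemmas give $L$ signals sharing $h$ rows with inverse polynomial probability. Giving up $O(\sqrt{h\log h})$ rows makes the probability close to one.

## 6 Conclusions and Future Work

We determined the worst-case number of exact solutions of the joint program (1.2) for complex Gaussian measurements. For composite $L$, we do not know whether the threshold is attained by every matrix, or with high probability when $s=0$. It also remains to quantify stability under dense noise and to find the list efficiently.

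## A Proof of Theorem 4.1 and Corollary 4.3

**Part (a).** Let $A$ satisfy Lemma 5.1, and let $X$ consist of $L$ inequivalent solutions for $(\mathbf y,s)$. Put $S_i=\{\mathbf x\in X:|\mathbf a_i^H\mathbf x|=y_i\}$. By Lemmas 5.2 and 5.1,

$$L(m-s)-m\le\sum_i\psi(S_i)\le\sum_j\mu_j\sum_i\varphi(S_i\cap T_j)\le2(n+L-1)\sum_j\mu_j\operatorname{rk}T_j=2L(n+L-1).$$

Dividing by $L$ proves the claim.

**From shared rows to solutions.** Suppose that $L$ inequivalent nonzero signals share $h\le m$ rows. On these rows, let $y_i$ be the common magnitude. Distribute the other rows as evenly as possible among the signals, and let $y_i$ match the signal to which row $i$ is assigned. Each signal then matches at least $h+\lfloor(m-h)/L\rfloor$ rows, so

$$s_L(A)\le\big\lceil(1-1/L)(m-h)\big\rceil. \tag{A.1}$$

**Part (b).** Let $h_0$ be the integer part of the bound in Lemma 5.3 with $p=L$, and let $h=\min\{m,(h_0)_+\}$. If $h>0$, apply the lemma to
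$$f([\mathbf x])=\big(|\mathbf a_i^H\mathbf x|/\|\mathbf x\|_2\big)_{i\le h}.$$
It gives $L$ inequivalent unit vectors sharing $h$ rows, and for $h=0$ such vectors exist trivially. If $h=m$, then $s_L(A)=0$. Otherwise $h\ge h_0$, and (A.1) gives $s_L(A)\le s_L^*+2\log_2n+L+9$.

**Part (c).** Part (b) covers $L=2,3$, and (A.1) with $h=0$ covers $n\le C_L$. So let $L\ge4$, let $n$ be large, and put
$$h=\lfloor2L(n-3L^3)/(L-1)\rfloor,$$
so that $n<h\le3n$. Let $A'$ consist of the first $h$ rows of $A$, with independent Gaussian rows appended if $m<h$. Let $H$ be the largest number of rows of $A'$ shared by $L$ linearly independent signals.

Condition the measure of Lemma 5.6 on a compact set of mass at least $1/2$ that consists of phased frames with no zero row. This multiplies the energy by at most $4$. The column space of $A'$ is uniformly distributed and has codimension $h-n$. Lemmas 5.4–5.6 therefore give
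$$\mathbb P(H=h)\ge C_L^{-1}h^{-3L^2}.$$

Changing one row changes $H$ by at most one. The upper tail in Fact C.4 thus forces $h-\mathbb EH\le C_L\sqrt{h\log h}$. The lower tail then gives $H\ge h-C_L\sqrt{h\log h}$ with probability at least $1-h^{-2}$. On this event, $L$ inequivalent signals share at least $\min(m,h)-C_L\sqrt{n\log n}$ rows of $A$. Now (A.1) proves the claim. ∎

**Corollary 4.3.** For fixed $L\ge2$, parts (a) and (c) show that $s_L(A)/m\to(1-1/L-2\rho)_+$ in probability. Since $\alpha>0$, this limit is less than $\alpha$ if $L\gamma<1$. It is greater than $\alpha$ if $L\gamma>1$. ∎

## B Proofs of the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Fix a nonempty set $S$ of pairwise inequivalent nonzero signals. We claim that the vectors $\mathbf a$ for which $|\mathbf a^H\mathbf x|$ is constant on $S$ form a set of real codimension at least $\varphi(S)$.

Choose a basis $\mathbf x_1,\dots,\mathbf x_k\in S$ of the span of $S$. The real-linear map $\mathbf a\mapsto z=(\mathbf a^H\mathbf x_j)_{j\le k}$ is onto $\mathbb C^k$. The cone $\{|z_1|=\dots=|z_k|\}$ has dimension $k+1$, hence codimension $k-1$. This proves the claim if $|S|=k$.

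Otherwise $S$ has another element $\sum_jc_j\mathbf x_j$. Away from the origin, the phases $\theta_j$ of the $z_j$ must then satisfy
$$\sum_{j,l}c_j\bar c_l\,e^{\mathrm i(\theta_j-\theta_l)}=1 .$$
Suppose this held on the whole torus. Comparing Fourier coefficients would give $c_j\bar c_l=0$ for $j\ne l$ and $\sum_j|c_j|^2=1$. The extra element would then be equivalent to some $\mathbf x_j$, which is excluded. So the equation defines a proper analytic subset of the connected torus, and the codimension is at least $k$. The claim follows.

Now fix $|T|$, $r$, the positions of the subsets $S_i$ within $T$, and their ranks. The admissible tuples $T$ form a semialgebraic set of complex $n\times|T|$ matrices of rank $r$. Its real dimension is at most $2r(n+|T|-r)$. For each tuple, the compatible matrices $A$ form a set of codimension at least $\sum_i\varphi(S_i)$. If the asserted inequality fails, Fact C.1 shows that the union of these sets has dimension less than $2mn$, so it is null. There are only countably many choices of the fixed data. ∎

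### B.2 Proof of Lemma 5.2

Start from $T_0=\emptyset$. While $T_{j-1}\ne X$, choose $T_j\supsetneq T_{j-1}$ to maximize
$$d_j=\frac{|T_j|-|T_{j-1}|}{\operatorname{rk}T_j-\operatorname{rk}T_{j-1}}.$$
A maximizer contains every element of $X$ in its span, and so does $T_0$. Hence all denominators are positive. If the process ends at $T_k=X$, then $d_1\ge\dots\ge d_k\ge1$. Indeed, if $d_{j+1}>d_j$, then $T_{j+1}$ would have been a better choice at step $j$.

Put $d_{k+1}=0$ and $\mu_j=d_j-d_{j+1}$. Summation by parts gives $\sum_j\mu_j\operatorname{rk}T_j=|X|$. Writing $S^j=S\cap T_j$, it also reduces the second assertion to

$$d_j\big(\varphi(S^j)-\varphi(S^{j-1})\big)\ge\psi(S^j)-\psi(S^{j-1}). \tag{B.1}$$

If $\varphi(S^j)=\psi(S^j)$, then (B.1) follows from $\varphi\le\psi$, the monotonicity of $\psi$, and $d_j\ge1$. Otherwise $\varphi(S^j)=\operatorname{rk}S^j$. Submodularity of rank and maximality of $d_j$ then give
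$$\varphi(S^j)-\varphi(S^{j-1})\ge\operatorname{rk}S^j-\operatorname{rk}S^{j-1}\ge\operatorname{rk}(S^j\cup T_{j-1})-\operatorname{rk}T_{j-1}\ge\frac{|S^j|-|S^{j-1}|}{d_j},$$
which implies (B.1). ∎

### B.3 Proof of Lemma 5.3

Write $M=\mathbb{CP}^{n-1}$, fix a metric $\delta$ on $M$, and suppose that $f$ takes no value at $p$ distinct points. Put $k=\lceil(h+p-1)/2\rceil$. For $\xi\in M^p$ and $j\in G=\mathbb Z/p$, define
$$F_j(\xi)=\big(f(\xi_j),\,\delta(\xi_j,\xi_{j+1}),\dots,\delta(\xi_j,\xi_{j+p-1})\big)\in\mathbb R^{h+p-1}\subseteq\mathbb C^k.$$

Suppose that all the $F_j(\xi)$ coincide. By assumption, $\xi_j=\xi_{j+l}$ for some $j$ and some $l\ne0$. The distance coordinates extend this equality to every $j$. Since $p$ is prime, $\xi$ lies on the diagonal.

Let $W=\{w\in\mathbb C^p:\sum_jw_j=0\}$, with $G$ acting by cyclic shifts. Subtracting the average of the $F_j$ gives an equivariant map $M^p\to W^{\oplus k}$ that vanishes exactly on the diagonal. The normal bundle of the diagonal is $E=TM\otimes W$. An invariant tubular neighborhood therefore gives an equivariant map of pairs
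$$(D(E),S(E))\to(W^{\oplus k},W^{\oplus k}\setminus0).$$
By Fact C.2, the pullback of the Thom class of $W^{\oplus k}$ is a multiple of the Thom class of $E$. Restricting to the zero section gives

$$\lambda_{-1}(W)^k=\beta\,\lambda_{-1}(TM\otimes W)\qquad\text{for some }\beta\in K(M)\otimes R(G). \tag{B.2}$$

Multiply (B.2) by $\lambda_{-1}(W)$ and use $TM\oplus\mathbb C\cong u^{\oplus n}$, where $u=1+w$ is the hyperplane bundle. Then evaluate characters at a generator of $G$. With $\zeta=e^{2\pi\mathrm i/p}$ we have $\prod_{j=1}^{p-1}(1-\zeta^ju)=1+u+\dots+u^{p-1}$, so
$$p^{k+1}=\beta\cdot\Big(\frac{(1+w)^p-1}{w}\Big)^n\qquad\text{in }\mathbb Z[\zeta][w]/(w^n).$$

Solve for $\beta$ over $\mathbb Q(\zeta)$. By the substitution $v=(1+w)^p-1$, its coefficient of $w^{n-1}$ is
$$p^{k+1}\operatorname*{Res}_{w=0}\frac{dw}{((1+w)^p-1)^n}=p^k\binom{1/p-1}{n-1}=\frac{p^k\prod_{j=1}^{n-1}(1-jp)}{p^{n-1}(n-1)!}.$$
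This number is rational and lies in $\mathbb Z[\zeta]$, so it is an integer. The product in the numerator is prime to $p$. Legendre's formula for the $p$-adic valuation $v_p$ now gives
$$k\ge n-1+v_p\big((n-1)!\big)\ge\frac{(n-1)p}{p-1}-1-\log_2n .$$
Hence $h+p\ge2k\ge2np/(p-1)-6-2\log_2n$, contrary to the hypothesis. ∎

### B.4 Proof of Lemma 5.4

Let $\Omega$ be the open set of pairs $(A,X)$ such that $X$ has rank $L$ and the first column of $z=AX$ has no zero entry. Define $F:\Omega\to\mathbb R^{h(L-1)}$ by
$$F_{ij}=\operatorname{Re}(\bar z_{i1}z_{ij}),\qquad 1\le i\le h,\quad 2\le j\le L.$$
The map $A\mapsto AX$ is onto and $z_{i1}\ne0$, so $F$ is a submersion. Apply Sard's theorem to the projection of $F^{-1}(0)$ onto the first factor. It shows that, for almost every $A$, the map $F(A,\cdot)$ has surjective derivative at all its zeros. Fix such an $A$.

Suppose that $AX=DB$, where $B$ has no zero row. After multiplying on the right by a generic real orthogonal matrix, the first column of $B$ has no zero entry. Multiplying columns $2,\dots,L$ of $X$ by $\mathrm i$ then gives a zero of $F(A,\cdot)$.

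By the implicit function theorem, for small $\epsilon\ne0$ the equations $2F_{ij}+\epsilon|z_{ij}|^2=0$ have a nearby solution $(\mathbf x_1,\dots,\mathbf x_L)$, still of rank $L$. These equations say that $|z_{i1}+\epsilon z_{ij}|=|z_{i1}|$. So the independent signals $\mathbf x_1,\ \mathbf x_1+\epsilon\mathbf x_2,\ \dots,\ \mathbf x_1+\epsilon\mathbf x_L$ share all rows. ∎

### B.5 Proof of Lemma 5.5

We may assume that the energy is finite. Realize the subspace as the kernel of a complex Gaussian $d\times h$ matrix $\Xi$, and put
$$U_\epsilon=(1+1/\epsilon)^{dL}\int\exp\big(-\|\Xi Y\|_F^2/\epsilon\big)\,d\nu(Y).$$
Then $\mathbb EU_\epsilon=1$. Let $\Gamma$ be the Gram matrix of the $2L$ columns of $(Y,Y')$, so that $\det\Gamma=\det(I-Y^HY'Y'^HY)$. We have
$$\mathbb EU_\epsilon^2=(1+1/\epsilon)^{2dL}\iint\det(I+\Gamma/\epsilon)^{-d}\,d\nu\,d\nu\le(1+\epsilon)^{2dL}\mathcal E_d(\nu).$$

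Let $\mathcal H$ be the event that $\Xi Y=0$ for some $Y\in\mathcal K$. Outside $\mathcal H$, compactness gives $U_\epsilon\to0$ as $\epsilon\to0$. The $U_\epsilon$ are bounded in $L^2$ and hence uniformly integrable, so $\mathbb E[U_\epsilon\mathbf 1_{\mathcal H}]\to1$. The Cauchy–Schwarz inequality gives $1\le\mathcal E_d(\nu)\,\mathbb P(\mathcal H)$. ∎

### B.6 Proof of Lemma 5.6

Take two independent phased frames $DB$ and $D'B'$, and multiply both by $D^H$. They become $B$ and $W$, where $W$ has law $\nu$ and is independent of $B$. With
$$Q=W^HB,\qquad\Sigma=I-Q^HQ,$$
the energy is $\mathbb E(\det\Sigma)^{-(h-n)}$.

Choose a real orthogonal projection $\Pi$ of rank $h-2L$, depending only on $W$, such that $\Pi W=0$. Put $M=B^\top\Pi B$, which is almost surely positive definite.

**Step 1: a determinant inequality.** We claim that

$$(\det\Sigma)^{-1-1/L}\le\frac{\Psi(W)}{\det M},\qquad\Psi(W)=\sup_{Z\in\mathbb C^{L\times L}}\det(I+Z^HZ)^{1/L}\,e^{-0.92\|\operatorname{Im}(WZ)\|_F^2}. \tag{B.3}$$

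Let $Y=B-WQ$. Then $\Sigma=Y^HY$ and $\Pi Y=\Pi B$, so $M\preceq\Sigma\preceq I$. Write $\Sigma=R+\mathrm iK$ with $R$ and $K$ real, so that $M\preceq R\preceq I$. Define
$$V=I-R^{-1/2}MR^{-1/2},\qquad K'=R^{-1/2}KR^{-1/2},\qquad Z=QR^{-1/2},$$
$$\Delta=\frac{\det\Sigma}{\det R}=\det(I\pm\mathrm iK').$$
The eigenvalues $v_j$ of $V$ lie in $[0,1)$. We need three estimates.

First, $R=(\operatorname{Re}Y)^\top\operatorname{Re}Y+(\operatorname{Im}Y)^\top\operatorname{Im}Y$. The first summand dominates $M$, because $\Pi\operatorname{Re}Y=\Pi B$. Since $\operatorname{Im}Y=-\operatorname{Im}(WQ)$, we obtain
$$\|\operatorname{Im}(WZ)\|_F^2\le\operatorname{tr}V. \tag{B.4}$$

Second, for $P\succ0$ and $H_1,H_2\succeq0$ we have
$$\det(P+H_1)\det(P+H_2)\ge\det P\,\det(P+H_1+H_2).$$
This holds because $\det(P+H_2)/\det P=\det(I+H_2^{1/2}P^{-1}H_2^{1/2})$ decreases as $P$ increases. The relation $\Sigma\succeq M$ and its complex conjugate give $V\pm\mathrm iK'\succeq0$. Taking these as $H_1,H_2$, with $P=I-V$, yields
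$$\Delta^2\ge\det(I-V)\det(I+V). \tag{B.5}$$

Third, a real antisymmetric matrix $J$ with singular values $\sigma_j<1$ has $\det(I\pm\mathrm iJ)=\prod_j(1-\sigma_j^2)^{1/2}$. This applies to $K'$, since $I\pm\mathrm iK'\succ0$, and it shows that $\Delta\le1$. As $R\preceq I$, the singular values of $K$ are at most those of $K'$. Hence $\det(I-\mathrm iK)\ge\Delta$. The identity $I+Z^HZ=R^{-1/2}(I-\mathrm iK)R^{-1/2}$ now gives
$$\det(I+Z^HZ)\ge\Delta/\det R. \tag{B.6}$$

Using (B.6), then $L\ge4$ and (B.5), we find
$$\begin{aligned}
\frac{\det M}{(\det\Sigma)^{1+1/L}}&=\det(I-V)\,(\det R)^{-1/L}\Delta^{-1-1/L}\\
&\le\det(I+Z^HZ)^{1/L}\det(I-V)\,\Delta^{-1-2/L}\\
&\le\det(I+Z^HZ)^{1/L}\prod_j(1-v_j)^{1/4}(1+v_j)^{-3/4}.
\end{aligned}$$
By the Cauchy–Schwarz inequality, for $0\le v<1$,
$$\frac1{4(1-v)}+\frac3{4(1+v)}\ge\frac{(1+\sqrt3)^2}8>0.92 .$$
Integrating from $0$ to $v_j$ bounds the last product by $e^{-0.92\operatorname{tr}V}$. Together with (B.4), this proves (B.3).

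**Step 2: averaging over $B$.** Put $q=h/2-2L^3$. The hypothesis on $h$ implies $h-n\le q(1+1/L)$. Since $\det\Sigma\le1$, (B.3) gives
$$(\det\Sigma)^{-(h-n)}\le(\det M)^{-q}\,\Psi(W)^q.$$
Given $W$, Fact C.3 expresses $\det M$ as a product of $L$ independent $\mathrm{Beta}(x,L)$ variables, each with $q+1\le x\le h/2$. For each of them, the moment of order $-q$ is
$$\prod_{l=0}^{L-1}\frac{x+l}{x-q+l}\le h^L .$$
Therefore
$$\mathcal E_{h-n}(\nu)\le h^{L^2}\,\mathbb E\,\Psi(W)^q. \tag{B.7}$$

**Step 3: a bound for one row.** Let $\theta$ be a uniform angle, and let $\mathbf g\sim N(0,I_L)$ be real and independent of $\theta$. We claim that for every fixed $Z\in\mathbb C^{L\times L}$,

$$\mathbb E\exp\big(-0.4\|\operatorname{Im}(e^{\mathrm i\theta}\mathbf g^\top Z)\|_2^2\big)\le\det(I+Z^HZ)^{-1/(2L)}. \tag{B.8}$$

Put $S=\operatorname{Re}(ZZ^H)$, so that $\|\mathbf g^\top Z\|_2^2=\mathbf g^\top S\mathbf g$. Given $\mathbf g$, the squared norm in (B.8) is $\mathbf g^\top S\mathbf g$ times a convex combination of translates of $\sin^2\theta$. For $c\ge0$,
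$$\mathbb Ee^{-c\sin^2\theta}\le\mathbb E(1+c\sin^2\theta)^{-1}=(1+c)^{-1/2}.$$
By Jensen's inequality, the left side of (B.8) is thus at most $\mathbb E(1+0.4\,\mathbf g^\top S\mathbf g)^{-1/2}$.

Write $\mathbf g=\mathbf u/r$, where $\mathbf u$ is uniform on the sphere and independent of $r=1/\|\mathbf g\|_2$. The mean of $r$ decreases with $L$, and at $L=4$ it equals $\sqrt{\pi/8}<\sqrt{0.4}$. The function $r\mapsto r/\sqrt{r^2+c}$ is concave and increasing. Hence
$$\mathbb E(1+0.4\,\mathbf g^\top S\mathbf g)^{-1/2}\le\mathbb E\big(\mathbf u^\top(I+S)\mathbf u\big)^{-1/2}\le\Big(\mathbb E\big(\mathbf u^\top(I+S)\mathbf u\big)^{-L/2}\Big)^{1/L}=\det(I+S)^{-1/(2L)}.$$
The last equality is the formula for the volume of an ellipsoid. Finally, $S$ is the average of $ZZ^H$ and its complex conjugate. Concavity of $\log\det$ gives $\det(I+S)\ge\det(I+Z^HZ)$, which proves (B.8).

**Step 4: averaging over $W$.** Write $W=DGP^{-1}$, where $G$ is a real standard Gaussian $h\times L$ matrix and $P=(G^\top G)^{1/2}$. Then $P$ is independent of $W$. For large $h$, the event $\mathcal G=\{\|P\|_2\le1.01\sqrt h\}$ has probability at least $1/2$.

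Work on $\mathcal G$. Given $Z$, put $Z_1=1.01\sqrt h\,P^{-1}Z$. Then
$$Z^HZ\preceq Z_1^HZ_1,\qquad WZ=\frac{DGZ_1}{1.01\sqrt h}.$$
Round $Z_1$ to a point $Z_0$ of the lattice $\Lambda=h^{-1}\mathbb Z[\mathrm i]^{L\times L}$, with $\|Z_1-Z_0\|_F\le L/h$.

The function $\log\det(I+Z^HZ)$ is $\sqrt L$-Lipschitz in the Frobenius norm. So rounding changes $\det(I+Z_1^HZ_1)^{q/L}$ by a factor of at most $C_L$. Also, the inequality $(a-b)^2\ge0.99a^2-99b^2$ gives
$$\|\operatorname{Im}(WZ)\|_F^2\ge\frac{0.99}{1.01^2h}\|\operatorname{Im}(DGZ_0)\|_F^2-\frac{99L^2}{h^2}.$$
For large $h$ we have $q\ge0.45h$, and $0.92\cdot0.45\cdot0.99/1.01^2>0.4$. Therefore, on $\mathcal G$,
$$\Psi(W)^q\le C_L\sum_{Z_0\in\Lambda}\det(I+Z_0^HZ_0)^{q/L}\exp\big(-0.4\|\operatorname{Im}(DGZ_0)\|_F^2\big).$$

Take expectations, using the independence of $\mathcal G$ and $W$, and apply (B.8) to the $h$ independent rows of $DG$. Since $q/L-h/(2L)=-2L^2$,
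$$\mathbb E\,\Psi(W)^q\le C_L\sum_{Z_0\in\Lambda}\det(I+Z_0^HZ_0)^{-2L^2}\le C_L\sum_{Z_0\in\Lambda}\big(1+\|Z_0\|_F^2\big)^{-2L^2}\le C_Lh^{2L^2}.$$
Substituting this into (B.7) completes the proof. ∎

## C Auxiliary Results

**Fact C.1** (Bochnak et al., 1998). A projection does not increase the dimension of a semialgebraic set. If a semialgebraic set projects to a set of dimension at most $a$, with all fibers of dimension at most $b$, then its dimension is at most $a+b$.

**Fact C.2** (Atiyah, 1967; Segal, 1968). Let $G$ be a finite group acting trivially on a compact manifold $M$, and let $R(G)$ be its representation ring. Then $K_G(M)=K(M)\otimes R(G)$. Let $E$ be a complex $G$-bundle over $M$, with disc and sphere bundles $D(E)$ and $S(E)$. Then $K_G(D(E),S(E))$ is a free $K_G(M)$-module on a Thom class, whose restriction to the zero section is $\lambda_{-1}(E)=\sum_j(-1)^j\Lambda^jE$. The class $\lambda_{-1}$ is multiplicative under direct sums. Moreover, $K(\mathbb{CP}^{n-1})=\mathbb Z[w]/(w^n)$, where $1+w$ is the hyperplane bundle.

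**Fact C.3** (Wilks' distribution; Anderson, 2003, Section 8.4). Let $B$ be a uniformly random real $h\times L$ matrix with orthonormal columns. Let $\Pi$ be a fixed orthogonal projection of rank $h-2L\ge L$. Then $\det(B^\top\Pi B)$ is distributed as a product of independent $\mathrm{Beta}((h-2L-j+1)/2,\,L)$ variables, $1\le j\le L$.

**Fact C.4** (McDiarmid, 1989). Let $H$ be a function of $h$ independent variables that changes by at most one when a single variable changes. For $t>0$, both $\mathbb P(H-\mathbb EH\ge t)$ and $\mathbb P(H-\mathbb EH\le-t)$ are at most $e^{-2t^2/h}$.

## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley.

Atiyah, M. F. (1967). *K-Theory*. Benjamin.

Atiyah, M. F. and Hirzebruch, F. (1959). Quelques théorèmes de non-plongement pour les variétés différentiables. *Bull. Soc. Math. France* **87**.

Atiyah, M. F. and Tall, D. O. (1969). Group representations, λ-rings and the J-homomorphism. *Topology* **8**.

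Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.* **20**.

Blagojević, P. V. M. and Karasev, R. (2016). Local multiplicity of continuous maps between manifolds. arXiv:1603.06723.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brakensiek, J., Chen, Y., Dhar, M. and Zhang, Z. (2025). Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. arXiv:2510.13775.

Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. In *STOC*.

Chen, J., Wang, L., Zhang, X. and Gu, Q. (2017). Robust Wirtinger flow for phase retrieval with arbitrary corruption. arXiv:1704.06256.

Chen, Y. and Zhang, Z. (2025). Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. In *STOC*.

Cohen, F. and Lusk, E. L. (1976). Configuration-like spaces and the Borsuk–Ulam theorem. *Proc. Amer. Math. Soc.* **56**.

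Conca, A., Edidin, D., Hering, M. and Vinzant, C. (2015). An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.* **38**.

Duchi, J. C. and Ruan, F. (2017). Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. arXiv:1705.02356.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.* **81**.

Fujishige, S. (2009). Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer.

Heinosaari, T., Mazzarella, L. and Wolf, M. M. (2013). Quantum tomography under prior information. *Comm. Math. Phys.* **318**.

Huang, G., Li, S. and Xu, H. (2023). Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

Kahane, J.-P. (1985). *Some Random Series of Functions*, 2nd ed. Cambridge University Press.

Karasev, R. N. (2010). Multiplicity of continuous maps between manifolds. arXiv:1002.0660.

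Li, R. and Shagrithaya, N. (2025). Near-optimal list-recovery of linear code families. arXiv:2502.13877.

Mather, J. N. (1973). Generic projections. *Ann. of Math.* **98**.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Segal, G. (1968). Equivariant K-theory. *Publ. Math. IHÉS* **34**.

Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. In *STOC*.

Zhang, H., Chi, Y. and Liang, Y. (2016). Median-truncated nonconvex approach for phase retrieval with outliers. arXiv:1603.03805.
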